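\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathcal{E}}

\title{\LARGE\bf Entropy and the turnpike property in the maximum hands-off control of hyperbolic chaotic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the maximum hands-off control over a long fixed horizon $T$ when the drift is chaotic. The state is confined to a compact region whose maximal invariant set is a transitive hyperbolic set of entropy $h>0$. The endpoints lie in its stable and unstable sets, and their orbits have time averages and controllable linearizations. First, an inequality is proved between the cost of a control and the entropy of its trajectory. Next, controls of exponentially small support are constructed for almost every $C^r$ change of the speed of the drift. For such drifts in dimension three, and for $T$ outside a set of finite measure, the optimal cost is $e^{-\gamma T+o(T)}$ with $1/\gamma=1/\lambda_0+1/h+1/\lambda_f$, where $\lambda_0,\lambda_f$ are Lyapunov exponents of the endpoints. The turnpike is then the measure of maximal entropy, and it occupies the fraction $\gamma/h$ of the horizon. In higher dimensions, under the same conditions, we obtain two-sided bounds on the cost and show that the turnpike cannot be steady or periodic.
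\end{abstract}

\section{Introduction}
In many applications of optimal control, the scarce resource is the time during which the actuator works. The maximum hands-off control \cite{NQN} minimizes this time. It coincides with the minimum fuel ($L^1$ optimal) control under a normality condition, and it is a basic model of sparsity in control \cite{survey}. Such a control leaves most of the work to the free dynamics, so its behavior over a long horizon should reflect the geometry of the drift.

Long horizons are the subject of turnpike theory, according to which the middle part of an optimal trajectory forgets the boundary conditions \cite{TZ}. Sakamoto and Nagahara \cite{SN} established this for the maximum hands-off control of a normal linear system with a hyperbolic equilibrium, when the initial state $x_0$ is in the stable subspace and the terminal state $x_f$ is in the unstable one. The drift carries the state to the equilibrium and away from it, and a small control joins the two motions. Their geometric method is developed for nonlinear problems in \cite{SZ}, and linear $L^1$ problems without hyperbolicity are studied in \cite{AK}. Turnpike theorems are also known for periodic trajectories \cite{TZZ}, partial equilibria \cite{T} and sets \cite{TZh}, and with polynomial rates \cite{ZT}.

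Stable and unstable manifolds are available for every hyperbolic set, and the picture in \cite{SN} leads one to ask what happens when the equilibrium is replaced by a chaotic one. Such a set carries infinitely many closed orbits and uncountably many invariant measures. All of them can be followed at no cost, so no static or averaged problem tells which is the turnpike. A selection question of this kind is raised for steady states in \cite[\S~3.4.2]{TZ}. Ergodic optimization, where minimizing measures are generically periodic \cite{C}, suggests a closed orbit. The closest work on the cost is the targeting method of Shinbrot, Ott, Grebogi and Yorke \cite{SOGY}. They argue that, for a chaotic planar map, a control and a tolerance of size $\eps$ permit a transfer in a time of about $(1/\lambda_0+1/\lambda_f)\log(1/\eps)$, where $\lambda_0$ and $\lambda_f$ are the rates of expansion and contraction. This leaves no time for a turnpike.

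In this paper, we show that a prescribed horizon leads to a different answer. Let the state be confined to a compact set whose maximal invariant set is a transitive hyperbolic set with topological entropy $h>0$. Suppose that the forward orbit of $x_0$ and the backward orbit of $x_f$ stay inside it, have time averages, and have controllable linearizations. Divide the drift by a positive $C^r$ function, which changes the speed along the orbits but not the orbits. For almost every such function and all $T$ outside a set of finite measure, the optimal cost of a three-dimensional system is
\begin{equation}\label{eq:law}
V_T=e^{-\gamma T+o(T)},\qquad \frac1\gamma=\frac1{\lambda_0}+\frac1h+\frac1{\lambda_f}.
\end{equation}
Every optimal or nearly optimal trajectory consists of three arcs, whose durations are proportional to the three terms in (\ref{eq:law}). The middle arc is distributed according to the measure of maximal entropy, whatever the endpoints and the input vector fields are. In higher dimensions, we prove two-sided bounds of the same form and a positive lower bound for the entropy of the middle arc. Neither the exceptional speeds nor the exceptional horizons can be removed.

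The new term $1/h$ is the price of arriving on time. A control of cost $\eps$ changes the duration of a given route by only $O(\eps)$. One therefore needs about $1/\eps$ routes to choose from, and the quickest way to produce them is to move with maximal entropy. The main task is to prove that the durations of these routes are spread as evenly as their number allows. For this we estimate moments of Fourier transforms under a Gaussian perturbation, in the manner of Kahane \cite{K}. Perturbing the speed and exploiting the periods of closed orbits are ideas from Dolgopyat's work on rapid mixing \cite{D}. Related spacing problems arise for closed geodesics \cite{DJ} and random subset sums \cite{L}.

The paper is arranged as follows. \S~\ref{sec:pre} formulates the problem and reviews the hyperbolic estimates. \S~\ref{sec:ent} proves the entropy inequality, and \S~\ref{sec:con} constructs sparse controls. The turnpike theorem is derived in \S~\ref{sec:tp} and illustrated in \S~\ref{sec:ex}.

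\section{Maximum hands-off control near a hyperbolic set}\label{sec:pre}
\subsection{Problem formulation}
Let us consider
\begin{equation}\label{eq:sys}
\dot x=f(x)+\sum_{i=1}^m u^ig_i(x),\qquad |u|:=\max_i|u^i|\leqslant1,
\end{equation}
on a closed $n$-dimensional Riemannian manifold $M$ with distance $d$. The vector fields are $C^r$ for a fixed integer $r\geqslant2$. A compact set $X\subset M$ is given, and $X=M$ is allowed. A system on a compact subset of $\mathbb{R}^n$ is included by extending it to a large torus. The Lebesgue measure on $\mathbb{R}$ is denoted by $\mu$.

\begin{problem}[Maximum hands-off control]\label{pb}
Given $T>0$ and $x_0,x_f\in X$, call a measurable control \emph{feasible} if it takes $x(0)=x_0$ to $x(T)=x_f$ with $x(t)\in X$ throughout. Minimize $\|u\|_0=\mu(\{t\,|\,u(t)\neq0\})$ over the feasible controls.
\end{problem}

The infimum is denoted by $V_T$. Note that $\|u\|_{L^1}\leqslant\|u\|_0$. Let $\varphi_t$ be the flow of $f$. Its finite orbit segments are called \emph{free arcs}. The \emph{occupation measure} of a curve $x$ on $[a,b]$ is $(b-a)^{-1}\int_a^b\delta_{x(t)}\,dt$. Convergence of measures is weak convergence.

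\begin{assumption}[Hyperbolic chaos]\label{as:hyp}
The set $\Lambda=\bigcap_{t\in\mathbb{R}}\varphi_t(X)$ lies in $\operatorname{int}X$, contains no equilibrium, has a dense forward orbit, and is not a single closed orbit. It is hyperbolic: $T_\Lambda M=E^s\oplus\mathbb{R}f\oplus E^u$ is a continuous invariant splitting, and $D\varphi_t|_{E^s}$ and $D\varphi_{-t}|_{E^u}$ decay uniformly and exponentially as $t\to\infty$.
\end{assumption}

Transitive Anosov flows, nontrivial hyperbolic attractors and horseshoes, the last two with an isolating neighborhood $X$, are examples. We use the following classical facts \cite{BR,FH}. The set $\Lambda$ contains infinitely many closed orbits and has topological entropy $h>0$. The entropy of an invariant probability measure $\nu$ on $\Lambda$ satisfies $h(\nu)\leqslant h$. Equality holds for exactly one measure $\nu_{\max}$, the \emph{measure of maximal entropy}.

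\begin{assumption}[Endpoints]\label{as:end}
The curves $\varphi_tx_0$ and $\varphi_{-t}x_f$, $t\geqslant0$, stay in $\operatorname{int}X$. Their occupation measures on $[0,t]$ converge as $t\to\infty$ to measures $\nu_0$ and $\nu_f$.
\end{assumption}

\begin{assumption}[Linear controllability]\label{as:ctr}
For some $t_1>0$, the vectors $D\varphi_{-t}\,g_i(\varphi_tx_0)$ span $T_{x_0}M$ and the vectors $D\varphi_t\,g_i(\varphi_{-t}x_f)$ span $T_{x_f}M$, where $0\leqslant t\leqslant t_1$ and $1\leqslant i\leqslant m$.
\end{assumption}

Assumption~\ref{as:end} places $x_0$ in the stable set of $\Lambda$ and $x_f$ in its unstable set, in analogy with \cite{SN}. The measures $\nu_0,\nu_f$ are invariant and carried by $\Lambda$. Assumption~\ref{as:ctr} permits a single input.

The largest and smallest unstable Lyapunov exponents of $\nu_0$ are
\begin{align*}
\ol\lambda_0&=\lim_{t\to\infty}\frac1t\int\log\|D\varphi_t|_{E^u}\|\,d\nu_0,\\
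\ul\lambda_0&=-\lim_{t\to\infty}\frac1t\int\log\|(D\varphi_t|_{E^u})^{-1}\|\,d\nu_0 .
\end{align*}
Define $\ol\lambda_f\geqslant\ul\lambda_f>0$ in the same way from $\varphi_{-t}$, $E^s$ and $\nu_f$, and put
\begin{equation}\label{eq:gam}
\frac1{\ol\gamma}=\frac1{\ol\lambda_0}+\frac1h+\frac1{\ol\lambda_f},\qquad
\frac1{\ul\gamma}=\frac1{\ul\lambda_0}+\frac1h+\frac1{\ul\lambda_f}.
\end{equation}
When $n=3$, the bundles $E^s,E^u$ are one-dimensional and $\ul\gamma=\ol\gamma$.

Below, $C$ and $c$ are positive constants that do not depend on the horizon. We shall twice use the following observation.
\begin{enumerate}
\item[($*$)] If $\EE_1,\EE_2,\ldots\subset(0,\infty)$ have finite measure, there is a set $\EE$ of finite measure such that every $\EE_j\setminus\EE$ is bounded.
\end{enumerate}
Indeed, one takes the union of tails of the $\EE_j$ of measure at most $2^{-j}$.

\subsection{Review of hyperbolic estimates}
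This subsection recalls the contraction argument behind the shadowing lemma (see, e.g., \cite{FH,KH}) in the form that we need. Let $N_y=f(y)^\perp$, and let $\Pi_t:N_y\to N_{\varphi_ty}$ be $D\varphi_t$ followed by orthogonal projection. Projecting $E^s$ and $E^u$ gives a $\Pi_t$-invariant splitting $N^s\oplus N^u$ on $\Lambda$ with the same exponents. Extend it continuously to a compact neighborhood $U\subset\operatorname{int}X$ of $\Lambda$, and use the norm $|v|=\max(|v^s|,|v^u|)$. Fix $t_*\geqslant2$ such that $\Pi_t|_{N^s}$ and $(\Pi_t|_{N^u})^{-1}$ have norms at most $1/10$ on $\Lambda$ for $t\geqslant t_*$.

A \emph{chain} consists of points $y_0,\ldots,y_N\in U$ and times $\theta_i\in[t_*,2t_*]$ whose errors $e_i=d(\varphi_{\theta_i}y_i,y_{i+1})$ are at most $e_*$. For $v\in N_{y_i}$ with $|v|\leqslant\rho_0$, the orbit of $\exp_{y_i}v$ meets the next normal section at a point $\exp_{y_{i+1}}P_i(v)$, after the time
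\begin{equation}\label{eq:time}
\hat\theta_i(v)=\theta_i+O(|v|+e_i).
\end{equation}
Take $U$, $\rho_0$ and then $e_*$ sufficiently small. Let $L_i=\operatorname{diag}(L_i^s,L_i^u)$ be the block diagonal part of $DP_i(0)$ and write $P_i=L_i+R_i$. By continuity,
\[
\|L_i^s\|,\ \|(L_i^u)^{-1}\|,\ \operatorname{Lip}R_i\leqslant\tfrac18,\quad |R_i(0)|\leqslant Ce_i\leqslant\tfrac{\rho_0}2 .
\]
All sequences $v=(v_i)$ below satisfy $v_i\in N_{y_i}$ and $|v_i|\leqslant\rho_0$. The \emph{defect} of $v$ is $\operatorname{def}(v)=\sum_i|v_{i+1}-P_i(v_i)|$. In particular, $\operatorname{def}(0)\leqslant C\sum_ie_i$.

\begin{lemma}\label{lem:chain}
Under Assumption~\ref{as:hyp}, the following hold for every chain.
\begin{enumerate}[(i)]
\item There is a unique sequence with zero defect, $v_0^s=0$ and $v_N^u=0$.
\item The difference $w=v-v'$ of two sequences satisfies
\[
\sum_i|w_i|\leqslant4\big(|w_0^s|+|w_N^u|+\operatorname{def}(v)+\operatorname{def}(v')\big).
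\]
\item Let $e_i=0$ and $v_{i+1}=P_i(v_i)$. If $|v_i^u|\geqslant|v_i^s|$, then $v_{i+1}$ has the same property and $|v_{i+1}|\geqslant4|v_i|$. If $|v_{i+1}^s|\geqslant|v_{i+1}^u|$, then $v_i$ has the same property and $|v_i|\geqslant4|v_{i+1}|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $v_{i+1}=P_i(v_i)$ as
\[
v^s_{i+1}=L_i^sv_i^s+R_i^s(v_i),\quad v_i^u=(L_i^u)^{-1}\big(v^u_{i+1}-R_i^u(v_i)\big).
\]
With the two boundary conditions, the right sides define a $\frac14$-contraction of the ball $\max_i|v_i|\leqslant\rho_0$ into itself. This gives (i). If $d_i$ is the sum of the $i$th terms of the two defects, then
\[
|w^s_{i+1}|\leqslant\tfrac14|w_i|+d_i,\quad |w_i^u|\leqslant\tfrac18\big(|w_{i+1}|+\tfrac18|w_i|+d_i\big),
\]
and summation gives (ii). In (iii) we have $R_i(0)=0$. Hence $|v^s_{i+1}|\leqslant|v_i|/4$ always, and $|v^u_{i+1}|\geqslant7|v_i|$ when $|v_i^u|\geqslant|v_i^s|$. Both assertions follow.
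\end{proof}

\section{An entropy inequality for controls of small cost}\label{sec:ent}
Assumptions~\ref{as:hyp} and \ref{as:end} are in force throughout this section. No genericity is required.

\begin{theorem}\label{thm:ent}
There is a set $\EE\subset(0,\infty)$ of finite measure with the following property. Let $g>0$ and
\[
g/\ol\lambda_0\leqslant s_1<s_2\leqslant1-g/\ol\lambda_f .
\]
Let $u_j$ be feasible for horizons $T_j\to\infty$, $T_j\notin\EE$, with $\|u_j\|_{L^1}\leqslant e^{-gT_j+o(T_j)}$. If the occupation measures of the trajectories on $[s_1T_j,s_2T_j]$ converge to $\nu$, then $\nu$ is an invariant measure on $\Lambda$ and
\begin{equation}\label{eq:ent}
(s_2-s_1)\Big(1-\frac{h(\nu)}h\Big)\leqslant1-\frac g{\ol\gamma}.
\end{equation}
\end{theorem}

The proof rests on three lemmas. The first says that a cheap control cannot leave the orbits of the endpoints quickly.

\begin{lemma}\label{lem:layer}
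Let $0<s<\min(1,g/\ol\lambda_0)$. For large $T$, every feasible control with $\|u\|_{L^1}\leqslant e^{-gT}$ satisfies $d(x(t),\varphi_tx_0)\leqslant e^{-cT}$ on $[0,sT]$. The same holds for $d(x(T-t),\varphi_{-t}x_f)$, with $\ol\lambda_f$ in place of $\ol\lambda_0$.
\end{lemma}
\begin{proof}
Put $\psi=\log(2+2\|D\varphi_\theta\|)$. Since $\theta^{-1}\int\psi\,d\nu_0\to\ol\lambda_0$, we can fix $\theta$ and $c$ with $s\theta^{-1}\int\psi\,d\nu_0<g-2c$. Gronwall's inequality gives $d(x(t+\theta),\varphi_\theta x(t))\leqslant C_1e^{-gT}$. Hence $b(t)=d(x(t),\varphi_tx_0)+C_1e^{-gT}$ satisfies
\[
b(t+\theta)\leqslant e^{\psi(\varphi_tx_0)}b(t)
\]
as long as $b(t)$ is below a fixed constant. By averaging over $t'\in[0,\theta]$ and using Assumption~\ref{as:end}, we find a $t'$ such that
\[
\sum_{0\leqslant i\leqslant sT/\theta}\psi(\varphi_{t'+i\theta}x_0)\leqslant(g-2c)T.
\]
As $\psi>0$, induction gives $b(t'+i\theta)\leqslant Ce^{-2cT}$. Gronwall's inequality covers the times in between. The second statement follows by reversing time.
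\end{proof}

The second lemma says that one route serves only a short interval of horizons.

\begin{lemma}\label{lem:rigid}
There are $\eta,C>0$ such that the following holds for large integers $k$ and small $\eps$. Let $x,x'$ be feasible trajectories with horizons $T,T'\in[k,k+1]$, whose controls have $L^1$ norms at most $\eps$. If $|T-T'|\leqslant\eta$ and $d(x(j),x'(j))\leqslant\eta$ for $j=0,\ldots,k$, then $|T-T'|\leqslant C\eps$.
\end{lemma}
\begin{proof}
There is a $t_0$ such that, for small $\eps$, every such trajectory stays in $U$ on $[t_0,T-t_0]$. Otherwise a limit of time translates would be a complete free orbit in $X$ that is not contained in $\Lambda$.

Divide $[t_0,T-t_0]$ at times $a_0<\cdots<a_N$ with $\theta_i=a_{i+1}-a_i\in[t_*,2t_*]$. The points $y_i=x(a_i)$ form a chain with $\sum_ie_i\leqslant C\eps$. Put $a_i'=a_i$ for $i<N$, $a'_N=T'-t_0$ and $\theta_i'=a'_{i+1}-a_i'$. The corresponding errors $e_i'$ of the points $x'(a'_i)$ also have sum at most $C\eps$. For small $\eta$ we can write, in flow box coordinates,
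\[
x'(a_i')=\varphi_{\sigma_i}(\exp_{y_i}v_i),\qquad |v_i|\leqslant\rho_0,
\]
with small $\sigma_i$. The image of this point under $\varphi_{\theta'_i}$ has the coordinates $P_i(v_i)$ and $\sigma_i+\theta_i'-\hat\theta_i(v_i)$ at $y_{i+1}$. Therefore $\operatorname{def}(v)\leqslant C\eps$ and, by (\ref{eq:time}),
\begin{equation}\label{eq:sig}
\sigma_{i+1}-\sigma_i=\theta_i'-\theta_i+O(|v_i|+e_i+e_i').
\end{equation}
The two trajectories have the same endpoints, so $|v_i|+|\sigma_i|\leqslant C\eps$ for $i=0,N$. Lemma~\ref{lem:chain}(ii) with $v'=0$ gives $\sum_i|v_i|\leqslant C\eps$. Summing (\ref{eq:sig}) proves the claim.
\end{proof}

The third lemma counts the routes. A family of curves on $[0,l]$, $l\in\mathbb{N}$, is \emph{$\eta$-separated} if any two members are more than $\eta$ apart at some integer time in $[0,l)$.

\begin{lemma}\label{lem:count}
Let $\eta>0$, let $\nu$ be an invariant probability measure on $\Lambda$, and let $H>h(\nu)$. There is a neighborhood $\mathcal U$ of $\nu$ with the following property. For large $l$ and small $\eps$, an $\eta$-separated family of trajectories $[0,l]\to X$ of (\ref{eq:sys}), with $\|u\|_{L^1}\leqslant\eps$ and occupation measures in $\mathcal U$, has at most $e^{Hl}$ members. If $H>h$, this holds with no restriction on the occupation measures.
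\end{lemma}
\begin{proof}
Suppose the contrary. Then there are larger families with $l_j\to\infty$ and $\eps_j\to0$, and in the first case their mean occupation measures tend to $\nu$. Continue each trajectory with $u=0$ in both time directions and sample it at the integers. This gives $(l_j,\eta)$-separated sets for the shift on $M^{\mathbb{Z}}$.

We apply Misiurewicz's lemma \cite[Lemma~4.5.2]{KH}. It states that the uniform measures on $(l_j,\eta)$-separated sets of cardinality at least $e^{Hl_j}$, averaged over $l_j$ iterates, have an invariant limit point of entropy at least $H$. Since $\eps_j\to0$, this limit is carried by orbits of $\varphi_1$. Its marginal $\nu'$ is thus $\varphi_1$-invariant with entropy at least $H$.

Along the same subsequence, the mean occupation measures tend to $\nu''=\int_0^1(\varphi_t)_*\nu'\,dt$. This measure is invariant under the flow and carried by $X$, hence by $\Lambda$. The measures $(\varphi_t)_*\nu'$ have equal entropy, and entropy commutes with integration of invariant measures. So $h(\nu'')\geqslant H$. This contradicts $\nu''=\nu$ in the first case and $H>h$ in the second.
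\end{proof}

We now prove Theorem~\ref{thm:ent}.

\begin{proof}
(Step 1) We construct $\EE$. Take $\eta$ from Lemma~\ref{lem:rigid}. Consider positive rational numbers $g'$, $H$, $H'$ and $\alpha'<s_1'<s_2'<\beta'<1$ such that $H'>h$, $\alpha'<g'/\ol\lambda_0$, $1-\beta'<g'/\ol\lambda_f$ and
\begin{equation}\label{eq:G}
G:=(s_2'-s_1')H+(\beta'-\alpha'-s_2'+s_1')H'<g'.
\end{equation}
Consider also a member $\mathcal U$ of a countable base of the weak topology for which the conclusion of Lemma~\ref{lem:count} holds with $H$ and $\eta/2$. Let $\mathcal F_k$ be the class of feasible trajectories with $T\in[k,k+1]$ and $\|u\|_{L^1}\leqslant e^{-g'T}$ whose occupation measure on $[s_1'k,s_2'k]$ is in $\mathcal U$. The ends of all time windows are rounded to integers.

On each of the windows $[\alpha'k,s_1'k]$, $[s_1'k,s_2'k]$ and $[s_2'k,\beta'k]$, choose a maximal $\eta/2$-separated family of restrictions of members of $\mathcal F_k$. Label each trajectory by one member of each family from which it is not separated. Add to the label the cell containing $T$ in a partition of $[k,k+1]$ into a fixed number of sufficiently short intervals. There are at most $Ce^{Gk}$ labels.

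For large $k$, two trajectories with the same label satisfy the hypotheses of Lemma~\ref{lem:rigid}; outside the three windows this follows from Lemma~\ref{lem:layer}. The horizons occurring in $\mathcal F_k$ are therefore covered by intervals of total length at most $Ce^{(G-g')k}$, which is summable in $k$. There are countably many choices of the parameters, and we let $\EE$ be the set given by ($*$).

(Step 2) The measure $\nu$ in the theorem is invariant because $\|u_j\|_{L^1}\to0$. It is carried by $X$ and hence by $\Lambda$. Put $\alpha=g/\ol\lambda_0$ and $\beta=1-g/\ol\lambda_f$. By (\ref{eq:gam}), the failure of (\ref{eq:ent}) means that
\[
(s_2-s_1)h(\nu)+(\beta-\alpha-s_2+s_1)h<g.
\]
In that case, choose $H$ slightly above $h(\nu)$, $H'$ slightly above $h$, and $\mathcal U\ni\nu$ by Lemma~\ref{lem:count}. Then choose $g'<g$ and the other primed parameters, subject to the conditions of Step~1, close to the unprimed ones. Inequality (\ref{eq:G}) holds, and the $j$th trajectory belongs to $\mathcal F_{\lfloor T_j\rfloor}$ for large $j$. Thus $T_j\in\EE$ for large $j$, a contradiction.
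\end{proof}

\section{Existence of sparse controls for almost every speed}\label{sec:con}
For a positive $\tau\in C^r(M)$, the drift $f/\tau$ has the same orbits as $f$. It traverses a free arc $\Gamma$ in the time
\[
\ell_\tau(\Gamma)=\int_\Gamma\tau\,dt,
\]
where $t$ is the time of $f$. This expression is linear in $\tau$, and we use it for functions of any sign. Assumptions~\ref{as:hyp} and \ref{as:end} are unchanged when $f$ is replaced by $f/\tau$. An invariant measure $\nu$ becomes $\tau\nu/\int\tau\,d\nu$. Its entropy and its exponents are divided by $\int\tau\,d\nu$, by Abramov's formula and the ergodic theorem (see \cite{FH}).

``Almost every $\tau$'' is meant in the sense of prevalence \cite{HSY}. That is, $\tau$ belongs to a Borel set $\mathcal G\subset C^r(M)$ for which there is a random $Z\in C^r(M)$ with $\mathbb{P}(\tau_0+Z\in\mathcal G)=1$ for every $\tau_0\in C^r(M)$. Such a set is dense. A \emph{pulse} is a time interval on which one input is constantly $1$ or $-1$ and the others vanish.

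\begin{theorem}\label{thm:con}
Suppose that $f$ satisfies Assumption~\ref{as:hyp}. For almost every positive $\tau\in C^r(M)$ the following holds. Replace $f$ by $f/\tau$ in (\ref{eq:sys}) and (\ref{eq:gam}), and take any $g_i$, $x_0$, $x_f$ satisfying Assumptions~\ref{as:end} and \ref{as:ctr}. Then, for $T$ outside a set of finite measure, there is a feasible control consisting of at most $2n$ pulses with
\[
\|u\|_0\leqslant e^{-\ul\gamma T+o(T)}\quad\text{as }T\to\infty.
\]
\end{theorem}

\subsection{Joining free arcs}
We first show that a small error at an endpoint is cheap to correct.

\begin{lemma}\label{lem:pulse}
Suppose that Assumptions~\ref{as:end} and \ref{as:ctr} hold, and fix $t\geqslant t_1$. Every point at a small distance $\eps$ from $\varphi_tx_0$ is reached from $x_0$ at time $t$, within $X$, by at most $n$ pulses of total length at most $C\eps$. The same holds at $x_f$ in reversed time.
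\end{lemma}
\begin{proof}
Choose a basis $b_j=D\varphi_{t-s_j}\,g_{i_j}(\varphi_{s_j}x_0)$, $1\leqslant j\leqslant n$. By continuity, the times $s_j$ can be taken distinct and in $(0,t_1)$. For small $a\in\mathbb{R}^n$, set $u^{i_j}=\operatorname{sign}a_j$ on $[s_j,s_j+|a_j|]$. The state at time $t$ is continuous in $a$ and equals $\varphi_tx_0+\sum_ja_jb_j+o(|a|)$ in a chart. The claim follows from Brouwer's fixed point theorem.
\end{proof}

Let $\Lambda^+$ and $\Lambda^-$ be the sets of points whose forward and backward orbits, respectively, stay in $U$. By compactness, $\varphi_{\pm t}(\Lambda^\pm)$ approaches $\Lambda$ uniformly as $t\to\infty$. For $\theta>0$, let $\psi_\theta$ be a continuous function on $M$ that equals $-\log\|(\Pi_\theta|_{N^u})^{-1}\|$ on $\Lambda$. A \emph{turn} of a closed orbit $O$ is a fixed closed arc on it of duration at least $t_*$, and integrals over $O$ are taken over one turn.

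\begin{lemma}\label{lem:glue}
Suppose that Assumption~\ref{as:hyp} holds, and fix $q\in\mathbb{N}$ and $\eta>0$. Let $y\in\Lambda^+$, $y'\in\Lambda^-$, and let $a,b$ be large. Consider a list of \emph{pieces}: first $\varphi_{[0,a]}y$, then at most $q+2$ free arcs in $\Lambda$ of duration at least $t_*$, and finally $\varphi_{[-b,0]}y'$. One can assign to each list a free arc $\Gamma\subset X$, from a point $y_\Gamma$ to a point $y_\Gamma'$, so that the following hold with constants independent of the list.
\begin{enumerate}[(i)]
\item Each intermediate piece is uniformly within $\eta$ of a subarc of $\Gamma$ of the same duration.
\item For $\psi\in C^1(M)$, the integral $\int_\Gamma\psi\,dt$ differs from the sum of the integrals over the pieces by at most $C\|\psi\|_{C^1}$.
\item If an intermediate piece consists of $j$ turns of $O$, then adding one turn changes $\int_\Gamma\psi\,dt$ by $\int_O\psi\,dt$, up to an error of at most $C2^{-j}\|\psi\|_{C^1}$.
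\item For every $\theta>0$,
\[
\log d(y_\Gamma,y)\leqslant C_\theta-\frac1\theta\int_0^a\big(\psi_\theta(\varphi_ty)-1\big)\,dt,
\]
and the time-reversed estimate holds for $d(y'_\Gamma,y')$.
\end{enumerate}
\end{lemma}
\begin{proof}
(Step 1) Fix a small $\eta'>0$. Every tail of the dense forward orbit is dense in $\Lambda$. Hence any two points within $\eta'$ of $\Lambda$ are joined, up to errors $2\eta'$, by a free arc in $\Lambda$ whose duration is between $t_*$ and a constant. Insert such arcs between consecutive pieces, each depending only on the two points it joins. Cut all arcs into steps of duration in $[t_*,2t_*]$, cutting all turns of a closed orbit in the same way. We obtain a chain with $\sum_ie_i\leqslant4(q+3)\eta'$.

Let $v$ be given by Lemma~\ref{lem:chain}(i), and let $\Gamma$ be the free arc through the points $\exp_{y_i}v_i$. Lemma~\ref{lem:chain}(ii) gives $\sum_i|v_i|\leqslant C\eta'$. For small $\eta'$ we have $\Gamma\subset X$, and (i) and (ii) follow by summation over the steps, using (\ref{eq:time}).

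(Step 2) We prove (iii). At the beginning of a middle turn, Lemma~\ref{lem:chain}(iii), applied forward or backward, shows that $|v_i|\leqslant C4^{-j/2}$. Insert the new turn there, with zero vectors along it. The resulting sequence has defect at most $C2^{-j}$ for the longer chain. By Lemma~\ref{lem:chain}(ii), its differences from the exact solution have sum at most $C2^{-j}$. The integral of $\psi$ from one section to the next is a function of $v_i$ with Lipschitz constant at most $C\|\psi\|_{C^1}$. This proves (iii).

(Step 3) We prove (iv). For $0\leqslant t\leqslant a$, let $v(t)\in N_{\varphi_ty}$ represent the crossing of $\Gamma$ with the section at $\varphi_ty$. We may assume that $v(0)\neq0$. Since $v_0^s=0$, Lemma~\ref{lem:chain}(iii) yields
\begin{equation}\label{eq:back}
|v(t-s)|\leqslant Ce^{-cs}|v(t)|,\qquad 0\leqslant s\leqslant t\leqslant a.
\end{equation}
We claim that there is a $t_2>\theta$, independent of the list, such that
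\begin{equation}\label{eq:grow}
\log|v(t+\theta)|-\log|v(t)|\geqslant\psi_\theta(\varphi_ty)-1
\end{equation}
for $t_2\leqslant t\leqslant a-t_2$. If not, there are counterexamples with $t\to\infty$ and $a-t\to\infty$. Then $v(t)\to0$ by (\ref{eq:back}). Along a subsequence, $\varphi_ty\to z\in\Lambda$ and $v(t)/|v(t)|\to e$. Linearization gives $v(t+s)/|v(t)|\to\Pi_se$ for each fixed $s\in\mathbb{R}$. By (\ref{eq:back}), $\Pi_se$ is bounded for $s\leqslant0$, so $e\in N_z^u$. Hence $\log|\Pi_\theta e|\geqslant\psi_\theta(z)$, which is a contradiction.

The integral of the left side of (\ref{eq:grow}) over $[t_2,a-t_2]$ telescopes and is at most $C_\theta-\theta\log|v(0)|$. This proves the estimate at $y$. At $y'$ one uses $v_N^u=0$ and the second part of Lemma~\ref{lem:chain}(iii).
\end{proof}

\subsection{Distribution of the travel times}
This subsection proves Theorem~\ref{thm:con}. We prepare deterministic families of free arcs and show that their travel times under a random speed leave almost no gaps.

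\begin{proof}
(Step 1) We define the random speed. For each large $j$, take a maximal $2^{-j}$-separated set $\{z_{ji}\}_i$ in $M$. It has $O(2^{nj})$ points. Choose smooth $\phi_{ji}\geqslant0$, equal to $1$ within distance $2\cdot2^{-j}$ of $z_{ji}$ and to $0$ beyond distance $3\cdot2^{-j}$, with $\|\phi_{ji}\|_{C^r}\leqslant C2^{rj}$. Put $r'=r+n+1$ and
\[
\tau=\tau_0+Z,\qquad Z=\sum_{j,i}2^{-r'j}\zeta_{ji}\phi_{ji},
\]
where the $\zeta_{ji}$ are independent standard Gaussian variables and $\tau_0\in C^r(M)$ is arbitrary. The series converges absolutely in $C^r$ almost surely.

(Step 2) We define the families. Fix a rational $\delta\in(0,1/10)$ and a function $\tau_*$ from a countable dense set of positive $C^r$ functions. In Steps~2--5, the flow $\varphi_t$, the entropy $h$ and Lemma~\ref{lem:glue} refer to the drift $f/\tau_*$. In its time, $\ell_\tau$ is the integral of $\tau/\tau_*$.

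Take $\omega>0$ with $\operatorname{Lip}\varphi_t\leqslant e^{\omega|t|}$. By the definition of entropy, there is an $\eta>0$ such that for every large $l$ there is a finite set $S_l\subset\Lambda$ with
\begin{equation}\label{eq:S}
\#S_l\geqslant e^{(1-\delta)hl},
\end{equation}
any two of whose orbits are more than $\eta$ apart at some time in $[0,l]$. Fix an integer $A>6\omega/(\delta h)$ and put
\[
B=A(r'+1)+1,\qquad q=6(B+4).
\]
Fix distinct closed orbits $O_0,\ldots,O_q\subset\Lambda$.

For a large integer $k$, put $K=\lceil k^{5/6}\rceil$. Choose $e^{-2\omega k}$-dense subsets $Y_k^\pm\subset\Lambda^\pm$ with at most $Ce^{2n\omega k}$ points. A \emph{datum} is a tuple $(y,y',a,b,l)$ with $y\in Y_k^+$, $y'\in Y_k^-$ and integers
\begin{equation}\label{eq:datum}
a,b,l\geqslant\delta k,\qquad a+b+l\leqslant(1-2\delta)k.
\end{equation}
There are at most $Ck^3e^{4n\omega k}$ data. Given a datum, let $w=(z,n_0,n_1,\ldots,n_q)$ range over
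\[
W=S_l\times\{1,\ldots,k\}\times\{K+1,\ldots,2K\}^q .
\]
Apply Lemma~\ref{lem:glue}, with accuracy $\eta/4$, to the list whose intermediate pieces are $\varphi_{[0,l]}z$ and $n_i$ turns of $O_i$ for $0\leqslant i\leqslant q$. The resulting arc $\Gamma_w$ has duration $O(k)$ and does not depend on $\tau$. Define
\[
\Theta=\frac1{\#W}\sum_{w\in W}\delta_{\ell_\tau(\Gamma_w)},\qquad \eps=e^{-(1-3\delta)hl},
\]
and $\hat\Theta(\xi)=\int e^{\mathrm{i}\xi t}\,d\Theta(t)$.

(Step 3) We estimate the high frequencies. We show that almost surely, for all large $k$ and all data,
\begin{equation}\label{eq:high}
I:=\int_{k^B\leqslant|\xi|\leqslant1/\eps}|\hat\Theta(\xi)|^2\,d\xi\leqslant k^{-4}.
\end{equation}
Fix an integer $p>4n\omega/(\delta^2h)$. The quantity $|\hat\Theta(\xi)|^{2p}$ is the average over $W^{2p}$ of $e^{\mathrm{i}\xi Q}$, where
\[
Q=\sum_{j=1}^p\ell_\tau(\Gamma_{w_j'})-\sum_{j=1}^p\ell_\tau(\Gamma_{w_j}).
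\]
This is a Gaussian variable, so $|\mathbb{E}e^{\mathrm{i}\xi Q}|=e^{-\xi^2\operatorname{Var}Q/2}$.

Fix $w_1,\ldots,w_p$. Call $w'\in W$ \emph{covered} if every point of $\Gamma_{w'}$ is within $k^{-A}$ of $\bigcup_j\Gamma_{w_j}$. We count the possible first components $z'$ of a covered $w'$. By Lemma~\ref{lem:glue}(i), there is a subarc $\varphi_{[0,l]}z''$ of $\Gamma_{w'}$ uniformly within $\eta/4$ of $\varphi_{[0,l]}z'$. Put $L=A\log k/(2\omega)$. For each integer $0\leqslant i\leqslant l/L$, choose a point on one of the $\Gamma_{w_j}$ within $k^{-A}$ of $\varphi_{iL}z''$. Round its time parameter to a multiple of $1/k$, and call the resulting point $z_i$. For large $k$ there are at most $k^3$ possibilities for each $z_i$. Moreover,
\[
d(\varphi_{iL+t}z'',\varphi_tz_i)\leqslant k^{-A/2}+C/k,\qquad0\leqslant t\leqslant L.
\]
By the separation of $S_l$, the sequence $(z_i)$ determines $z'$. The number of possible $z'$ is thus at most
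\[
k^{3(l/L+1)}=k^3e^{6\omega l/A}\leqslant e^{\delta hl}.
\]
By (\ref{eq:S}), the proportion of covered $w'$ is at most $e^{-(1-2\delta)hl}$.

Suppose now that one of $w'_1,\ldots,w'_p$ is not covered. Its arc has a point $z$ farther than $k^{-A}$ from all the unprimed arcs. Take a function $\phi_{ji}$ with $k^{-A}/8<2^{-j}\leqslant k^{-A}/4$ and $d(z_{ji},z)\leqslant2^{-j}$. It vanishes on the unprimed arcs, and its integrals over the primed arcs have sum at least $c2^{-j}$. The coefficient of $\zeta_{ji}$ in $Q$ is then at least $ck^{-A(r'+1)}=ck^{1-B}$. Consequently, for $|\xi|\geqslant k^B$,
\[
\mathbb{E}|\hat\Theta(\xi)|^{2p}\leqslant e^{-p(1-2\delta)hl}+e^{-ck^2}.
\]
H\"older's inequality and (\ref{eq:datum}) give $\mathbb{E}I^p\leqslant Ce^{-p\delta hl}\leqslant Ce^{-p\delta^2hk}$. The probability that (\ref{eq:high}) fails for some datum is therefore at most $Ck^{4p+3}e^{(4n\omega-p\delta^2h)k}$. This is summable, and the Borel--Cantelli lemma applies.

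(Step 4) We estimate the intermediate frequencies. By Lemma~\ref{lem:glue}(iii),
\[
\ell_\tau(\Gamma_w)=\ell^0+\sum_{i=1}^qn_i\ell_\tau(O_i)+O(2^{-K}\|\tau\|_{C^1}),
\]
where $\ell^0$ does not depend on $n_1,\ldots,n_q$. Put $\mathcal D(t)=K^{-1}\sum_{j=1}^Ke^{\mathrm{i}jt}$. Then, for every datum,
\begin{equation}\label{eq:prod}
|\hat\Theta(\xi)|\leqslant\prod_{i=1}^q|\mathcal D(\xi\ell_\tau(O_i))|+C|\xi|2^{-K}\|\tau\|_{C^1}.
\end{equation}
At one fixed, sufficiently fine scale, select $q$ of the functions in Step~1 so that the $i$th has positive integral over $O_i$ and vanishes on the other chosen orbits. Condition on the coefficients of all the remaining functions. The $\ell_\tau(O_i)$, $1\leqslant i\leqslant q$, are then independent Gaussian variables with fixed positive variances. For $|\xi|\geqslant k^{-2/3}$, the density of $\xi\ell_\tau(O_i)$ modulo $2\pi$ is at most $Ck^{2/3}$. Since $\int_0^{2\pi}|\mathcal D|^2=2\pi/K$, the integral
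\[
J_k=\int_{k^{-2/3}\leqslant|\xi|\leqslant k^B}\prod_{i=1}^q|\mathcal D(\xi\ell_\tau(O_i))|^2\,d\xi
\]
satisfies $\mathbb{E}J_k\leqslant Ck^{B-q/6}=Ck^{-4}$. Hence $\sum_kk^2J_k<\infty$ almost surely.

Let $\mathcal G$ be the set of $\tau$ for which, for every pair $(\delta,\tau_*)$, this series converges and (\ref{eq:high}) holds for all large $k$ and all data. It is a Borel set, and $\mathbb{P}(\tau_0+Z\in\mathcal G)=1$ for every $\tau_0$. It does not depend on $g_i$, $x_0$ or $x_f$. For $\tau\in\mathcal G$, (\ref{eq:high}) and (\ref{eq:prod}) give numbers $I_k$ such that, for all data,
\begin{equation}\label{eq:all}
\int_{k^{-2/3}\leqslant|\xi|\leqslant1/\eps}|\hat\Theta|^2\,d\xi\leqslant I_k,\qquad\sum_kk^2I_k<\infty.
\end{equation}

(Step 5) Let $\tau\in\mathcal G$ satisfy $|\tau/\tau_*-1|<\delta$. Constants may now depend on $\tau$. We show that, for large $k$ and each datum,
\begin{equation}\label{eq:hit}
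\min_{w\in W}|\ell_\tau(\Gamma_w)-T|\leqslant e^{-(1-4\delta)hl}
\end{equation}
for all $T\in[k,k+1]$ outside a set of measure at most $Ck^2I_k$.

By (\ref{eq:datum}), the pieces other than the turns of $O_0$ have total travel time at most $(1-\delta)k+O(K)$. One turn of $O_0$ takes a time between $1$ and a constant. By Lemma~\ref{lem:glue}(ii), there is a constant $R$ such that, for each $(z,n_1,\ldots,n_q)$, some $n_0\in\{1,\ldots,k\}$ gives $|\ell_\tau(\Gamma_w)-k|\leqslant R$. Thus $\Theta([k-R,k+R])\geqslant1/k$.

Take a Schwartz function $\kappa\geqslant0$ of integral $1$ whose Fourier transform is supported in $[-1,1]$. Let $F$ be the convolution of $\Theta$ with $\eps^{-1}\kappa(\cdot/\eps)$. On $\Omega=[k-R-1,k+R+1]$ we have $\int_\Omega F\geqslant1/(2k)$. Write $F=F_0+F_1$, where $F_0$ contains the frequencies $|\xi|\leqslant k^{-2/3}$. Fourier inversion and (\ref{eq:all}) yield
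\[
\|F_0'\|_{L^\infty}\leqslant k^{-4/3},\qquad\|F_1\|_{L^2}^2\leqslant I_k=o(k^{-2}).
\]
So $\int_\Omega F_0\geqslant(1/2-o(1))/k$, while $F_0$ varies by $o(1/k)$ on $\Omega$. It follows that $F_0\geqslant c/k$ on $\Omega$.

If (\ref{eq:hit}) fails at $T$, then $T$ is farther than $\eps e^{\delta hl}$ from the support of $\Theta$. The rapid decay of $\kappa$ gives $F(T)=o(1/k)$, and hence $|F_1(T)|\geqslant c/(2k)$. Chebyshev's inequality proves the assertion.

(Step 6) We construct the control. Let $\tau\in\mathcal G$ be positive, and let $g_i,x_0,x_f$ be as in the theorem. For a small $\delta$, choose $\tau_*$ with $|\tau/\tau_*-1|<\delta$. Mark the entropy, exponents and measures of $f/\tau_*$ with a star; unstarred ones now belong to $f/\tau$. Corresponding entropies and exponents have ratios in $[1-\delta,1+\delta]$. Put $g=(1-2\delta)\ul\gamma^*$ and
\[
a=\lfloor gk/\ul\lambda_0^*\rfloor,\quad l=\lfloor gk/h^*\rfloor,\quad b=\lfloor gk/\ul\lambda_f^*\rfloor .
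\]
By (\ref{eq:gam}), these satisfy (\ref{eq:datum}) when $\delta$ is small and $k$ is large.

Fix points $\bar y\in\Lambda^+$ on the forward orbit of $x_0$ and $\bar y'\in\Lambda^-$ on the backward orbit of $x_f$, far enough out for Lemma~\ref{lem:pulse} to apply to the drift $f/\tau$. Complete the datum with points $y,y'$ within $e^{-2\omega k}$ of them. Under $f/\tau_*$, the orbits of $y$ and $\bar y$ stay within $e^{-\omega k}$ up to time $a$. By Assumption~\ref{as:end}, the integral in Lemma~\ref{lem:glue}(iv) is therefore $a(\int\psi_\theta\,d\nu_0^*-1)+o(k)$. We have $\theta^{-1}\int\psi_\theta\,d\nu_0^*\to\ul\lambda_0^*$ as $\theta\to\infty$, and $g\leqslant\omega$. It follows that every $\Gamma_w$ starts within $e^{-gk+o(k)}$ of $\bar y$. In the same way, it ends within $e^{-gk+o(k)}$ of $\bar y'$.

By Step~5, for $T\in[k,k+1]$ outside a set of measure $Ck^2I_k$, one of these arcs has travel time within $Ce^{-(1-4\delta)gk}$ of $T$. Shorten or prolong it so that the travel time is exactly $T$. Then join its ends to $x_0$ and $x_f$ by Lemma~\ref{lem:pulse}. This adds a fixed amount to the horizon and uses at most $2n$ pulses. For large $k$, their total length is at most $e^{-(1-8\delta)\ul\gamma T'}$, where $T'$ is the resulting horizon. The excluded horizons have finite total measure by (\ref{eq:all}). Letting $\delta\to0$ along a sequence and applying ($*$) completes the proof.
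\end{proof}

\section{Turnpike phenomenon and maximal entropy}\label{sec:tp}
The infimum in Problem~\ref{pb} need not be attained for a nonlinear system. We therefore call a family of feasible controls $u_T$ \emph{nearly optimal} if $\|u_T\|_{L^1}\leqslant e^{o(T)}V_T$. This includes the maximum hands-off controls whenever they exist, all controls whose cost is within a fixed factor of $V_T$, and the $L^1$ optimal controls. The two preceding sections combine to give the main result.

\begin{theorem}\label{thm:main}
Suppose that $f$ satisfies Assumption~\ref{as:hyp}. For almost every positive $\tau\in C^r(M)$ the following holds. Replace $f$ by $f/\tau$ in (\ref{eq:sys}) and in all the definitions, and take any $g_i$, $x_0$, $x_f$ satisfying Assumptions~\ref{as:end} and \ref{as:ctr}. Put
\[
\alpha=\ul\gamma/\ol\lambda_0,\quad\beta=1-\ul\gamma/\ol\lambda_f,\quad\Delta=1/\ul\gamma-1/\ol\gamma .
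\]
There is a set $\EE$ of finite measure such that the statements below hold as $T\to\infty$ outside $\EE$, for the trajectories $x_T$ of every nearly optimal family.
\begin{enumerate}[(i)]
\item The optimal cost satisfies
\[
e^{-\ol\gamma T-o(T)}\leqslant V_T\leqslant e^{-\ul\gamma T+o(T)}.
\]
\item For $0<s<\alpha$, $d(x_T(t),\varphi_tx_0)\to0$ uniformly on $[0,sT]$. For $0<s<1-\beta$, $d(x_T(T-t),\varphi_{-t}x_f)\to0$ uniformly on $[0,sT]$.
\item Every limit point $\nu$ of the occupation measures of $x_T$ on $[\alpha T,\beta T]$ is an invariant measure on $\Lambda$ with
\[
h(\nu)\geqslant\frac h{1+h\Delta}>0.
\]
\item Suppose that $\ul\gamma=\ol\gamma=:\gamma$, as is always the case when $n=3$. Then (\ref{eq:law}) holds and $\beta-\alpha=\gamma/h$. For all $\alpha\leqslant s_1<s_2\leqslant\beta$ and all continuous functions $\psi$,
\[
\frac1{(s_2-s_1)T}\int_{s_1T}^{s_2T}\psi(x_T(t))\,dt\to\int\psi\,d\nu_{\max}.
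\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\EE$ be the union of the sets in Theorems~\ref{thm:ent} and \ref{thm:con}.

(Step 1) Theorem~\ref{thm:con} gives the upper bound in (i). If the lower bound failed, there would be a $g>\ol\gamma$ and horizons $T_j\to\infty$ outside $\EE$ with $V_{T_j}<e^{-gT_j}$. Decreasing $g$ toward $\ol\gamma$, we may assume that $g/\ol\lambda_0<1-g/\ol\lambda_f$. Theorem~\ref{thm:ent} then applies along a subsequence. The left side of (\ref{eq:ent}) is nonnegative and its right side is negative, a contradiction.

(Step 2) By (i), a nearly optimal family satisfies $\|u_T\|_{L^1}\leqslant e^{-\ul\gamma T+o(T)}$. Statement (ii) follows from Lemma~\ref{lem:layer} with $g$ slightly below $\ul\gamma$.

(Step 3) By (\ref{eq:gam}), $\beta-\alpha=\ul\gamma(1/h+\Delta)>0$. Apply Theorem~\ref{thm:ent} with $g=\ul\gamma$, for which the right side of (\ref{eq:ent}) is $\ul\gamma\Delta$. The choice $s_1=\alpha$, $s_2=\beta$ gives (iii). If $\Delta=0$, every limit point of the occupation measures on $[s_1T,s_2T]$ has entropy $h$ and so equals $\nu_{\max}$. Compactness of the space of probability measures gives (iv).
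\end{proof}

\begin{remark}
\begin{enumerate}
\item Measures carried by finitely many closed orbits or equilibria have zero entropy. By (iii), no such set is a turnpike in any dimension, even in the weak sense that the fraction of time spent away from it tends to zero.
\item In case (iv), the occupation measure on the whole horizon tends to
\[
\frac\gamma{\lambda_0}\,\nu_0+\frac\gamma h\,\nu_{\max}+\frac\gamma{\lambda_f}\,\nu_f .
\]
Unlike those in \cite{SN}, the entry and exit arcs occupy positive fractions of the horizon.
\item The set $\EE$ cannot be omitted. In case (iv), apply Lemma~\ref{lem:glue} with no intermediate piece, $a+b=k$ and $\lambda_0a=\lambda_fb$. Together with Lemma~\ref{lem:pulse}, it gives horizons $T=k+O(1)$ for which
\[
V_T\leqslant\exp\big(-(1/\lambda_0+1/\lambda_f)^{-1}T+o(T)\big).
\]
This is the rate of \cite{SOGY}. By Lemma~\ref{lem:layer}, the middle arc shrinks to length $o(T)$ at these horizons.
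\end{enumerate}
\end{remark}

\section{Examples}\label{sec:ex}
We first consider the suspension of the automorphism
\[
\begin{bmatrix}2&1\\1&1\end{bmatrix}
\]
of the two-torus. Let $X=M$ be its mapping torus, let $\vartheta\in\mathbb{R}/\mathbb{Z}$ be the suspension coordinate, and let $f=\partial/\partial\vartheta$. For simplicity, let the $g_i$ span every tangent space. The entropy and both exponents equal $\lambda=\log((3+\sqrt5)/2)$.

For $\tau\equiv1$ we have $\dot\vartheta=1+O(|u|)$, and therefore
\[
V_T\geqslant c\operatorname{dist}\big(T+\vartheta(x_0)-\vartheta(x_f),\mathbb{Z}\big).
\]
The cost does not even tend to zero. Hence some speeds must be excluded in Theorem~\ref{thm:main}.

For any positive $\tau$, the volume weighted by $\tau$ is invariant and ergodic for $f/\tau$. Almost all endpoints thus satisfy Assumption~\ref{as:end}, with $\lambda_0=\lambda_f=\lambda/\bar\tau$, where $\bar\tau$ is the mean of $\tau$. For almost every $\tau$, Theorem~\ref{thm:main} gives $1/\gamma=2\bar\tau/\lambda+1/h$. When $\tau$ is uniformly close to $1$, the rate $\gamma$ is close to $\lambda/3$, and each of the three arcs takes about a third of the horizon.

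Next, let $\Lambda$ be a horseshoe of a three-dimensional flow that contains a saddle closed orbit $O$, and let $X$ be an isolating neighborhood. Take $x_0$ on the local stable manifold of $O$ and $x_f$ on its local unstable manifold, subject to Assumption~\ref{as:ctr}. This is the configuration of \cite{SN} with $O$ in place of the equilibrium. Here $\lambda_0$ and $-\lambda_f$ are the real parts of the nontrivial Floquet exponents of $O$, and both $\nu_0$ and $\nu_f$ are carried by $O$. One might expect the optimal trajectory to wait near $O$. For almost every speed and for horizons outside a set of finite measure, it instead leaves $O$ and spends the fraction $\gamma/h$ of the horizon touring the whole horseshoe.

\section{Conclusions}
We have studied the maximum hands-off control between the stable and unstable sets of a chaotic hyperbolic set, under Assumptions~\ref{as:hyp}--\ref{as:ctr}. For almost every speed of the drift and all horizons outside a set of finite measure, the requirement of arriving on time forces the optimal trajectories to have positive entropy. In dimension three, it selects the measure of maximal entropy as the turnpike and determines the exponential rate of the optimal cost. This rate is achieved with at most $n$ pulses at each end of the horizon. The exact rate when $\ul\gamma<\ol\gamma$ remains open, as does the case of chaotic sets that contain equilibria, such as the Lorenz attractor.

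\end{document}
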